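\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\mbb}{\mathbb}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Arg}{Arg}

\title{Decentralized Voltage Control of Resistive AC Microgrids with Constant Power Loads under Sharp Current Ratings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much inverter current is needed for constrained voltage regulation of a meshed AC Microgrid with unknown, time-varying constant power loads. We use the model of Michos and Konstantopoulos, in which every bus has a current-source inverter and the lines enter through a real Laplacian. The references are in phase, and the buses share a voltage band of up to $\pm26\%$. We construct a smooth decentralized controller that respects hard current limits and uses no line, load or capacitor data. It keeps the voltages in the band whenever each inverter can feed its own bus throughout the band, with an arbitrarily small prescribed margin. If the reference is feasible in steady state with the same margin, the voltages enter an arbitrarily thin tube within a time that does not depend on the lines, and they converge exponentially under constant demand. For any set of references containing the flat voltage profiles, the resulting rating threshold cannot be lowered, even by a centralized controller. These guarantees hold for initial voltages in a product of circular caps. Up to its boundary, this is the largest product region containing the in-phase voltages that fixed ratings can keep safe on every network. For sufficiently conductive networks we also find the exact rating threshold for regulation from the whole interior of the constraint set.
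\end{abstract}

\section{Literature Review}

An islanded Microgrid relies on its inverters to keep the bus voltages close to a rated value. Constant power loads (CPLs) make this task difficult, since they draw more current as the voltage falls. The usual remedy is a high feedback gain, but an inverter tolerates very little overcurrent. A stability certificate is therefore most useful when it states how much current the controller needs.

Several analytic approaches are available. Passivity gives modular stability certificates for AC networks with dynamic lines, under passivity conditions on the loads \cite{strehle}. For DC networks it can also accommodate unknown CPLs \cite{cucuzzella}. Control barrier functions (CBFs) \cite{ames} address transient constraints, and barrier certificates have been computed for droop-controlled Microgrids in \cite{kundu}. Recent results on voltage containment \cite{skaga,monir} concern DC networks without CPLs. A hard current limit is enforced in \cite{rathnayake} for a single grid-connected inverter. There, voltage regulation is proved for the controller without the limiter, while the limited system is shown to be safe and bounded.

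The closest work is that of Michos and Konstantopoulos \cite{source}, which builds on \cite{med}. They split each voltage of a meshed AC network with time-varying CPLs into a nominal state and an error, and confine the error to a disc by a CBF argument. Their main theorem, \emph{Stability of Network Dynamics}, asserts convergence to a tube around the reference. It leaves three matters open. First, the error must lie in the tube initially, so the admitted initial voltages form a thin strip along the d-axis. A corollary proposes the interior of the constraint set as a region of attraction (RoA), but the hypotheses of the theorem cover only the strip. Second, a non-constant nominal trajectory has to be computed from a model of the whole network. Third, the injected current is not subject to a prescribed limit, and \cite{source} lists such limits as future work.

Outside power systems, funnel control achieves prescribed accuracy under saturation when a sufficient feasibility inequality holds \cite{hopfe}. For flow networks, saturated decentralized strategies stabilize under necessary and sufficient conditions \cite{bauso,blanchini}, and a related anti-windup result is given in \cite{agner}. These network results concern agents with scalar states. In an AC network the nodal state is planar, the constraint set is not convex, and the load is singular at the origin.

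This paper settles the three matters above in the model of \cite{source}, for in-phase references and a common voltage band $[a,b]$ with $b\le\sqrt3\,a$. The contributions are the following.
\begin{itemize}
\item \textit{C1:} We give a smooth, time-invariant, decentralized controller that obeys a hard current limit. Suppose that each inverter can feed its own bus throughout the band, and can sustain the reference in steady state, with a prescribed relative margin $\delta>0$. Then the RoA contains the product of the caps $\mbb D=\{\re v>a,\ |v|<b\}$. An arbitrarily thin tube is reached within an explicit time that is independent of the lines, and the error vanishes exponentially under unknown constant demand (Theorem~\ref{thm:main}). No nominal network model is needed.
\item \textit{C2:} We show that the rating and the region are sharp. For any set of references containing the flat profiles, the steady-state current is the exact rating threshold, for decentralized and centralized controllers alike (Corollary~\ref{cor:rating}). Up to its boundary, $\mbb D^n$ is the largest product region containing the in-phase voltages that fixed ratings can keep safe on every network (Proposition~\ref{prop:max}).
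\item \textit{C3:} We give a decentralized start-up procedure that extends the RoA to the whole interior of the constraint set, at a rating that grows with the line conductances. This rating is exact for sufficiently conductive networks (Theorem~\ref{thm:whole}).
\end{itemize}

Several ingredients are classical. Diffusive coupling preserves common convex sets \cite{chueh,moreau}. Feedback laws can be built from nested invariant sets \cite{miani,adamy}. Unit-vector control with a boundary layer goes back to \cite{corless}, and switched leakage in an integrator to \cite{ioannou}. The additional ingredients here are a convexity property of the steady-state CPL current (Lemma~\ref{lem:convex}) and a family of tube cross-sections shaped to exploit it.

Sections~\ref{sec:prelim} and \ref{sec:problem} present the model and the objectives. Section~\ref{sec:barrier} constructs the controller and proves invariance. Section~\ref{sec:stability} contains the main theorem, and Section~\ref{sec:roa} studies the limits of the RoA. An example and conclusions follow in Sections~\ref{sec:example} and \ref{sec:conclusions}.

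\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

A d-q vector is identified with a complex number, $\jj^2=-1$, and $\ip{x}{y}=\re(\overline{x}y)$. The closed unit disc is $\mbb B$, the Minkowski sum is $\oplus$, and $\mathbf 1$ is the vector of ones. Smooth means $C^\infty$ in real coordinates. Solutions are understood in the sense of Carath\'eodory.

The support function of a nonempty compact convex set $A\subset\mbb C$ is $h_A(\theta)=\max_{x\in A}\ip{\ee^{\jj\theta}}{x}$. We call $A$ an \emph{oval} if $h_A$ is smooth and $h_A+h_A''>0$. The following facts are standard \cite{schneider}.
\begin{itemize}
\item Support functions are additive under $\oplus$. Moreover, $A\subseteq B$ if and only if $h_A\le h_B$, and $A\subset\inter B$ if and only if $h_A<h_B$.
\item The boundary of an oval is parametrized bijectively by $\theta\mapsto(h_A+\jj h_A')\ee^{\jj\theta}$, $\theta\in\mbb R/2\pi\mbb Z$, with outward unit normal $\ee^{\jj\theta}$.
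\item Every support function is a uniform limit of support functions of ovals. (Convolve it with a smooth nonnegative kernel and add a small positive constant.)
\end{itemize}

\subsection{Network Modelling}

Each bus $i\in\mc M=\{1,\dots,n\}$ has a capacitor $C_i>0$, a CPL and an inverter that injects a controllable current $u_i$. In a common frame rotating at frequency $\omega>0$, the model of \cite{source} takes the complex form
\begin{equation}\label{eq:model}
C_i\dot v_i=u_i-(\mc Lv)_i-g_i(v_i,s_i(t)),\qquad g_i(x,s)\coloneqq\jj\omega C_ix+\frac{s}{\overline{x}}.
\end{equation}
Here $v_i=v_{d,i}+\jj v_{q,i}$, and $s_i=\frac23(P_i-\jj Q_i)$ represents the active and reactive demand. The lines enter through the Laplacian
\[
(\mc Lv)_i=\sum_{l\ne i}w_{il}(v_i-v_l),\qquad w_{il}=w_{li}\ge0,\qquad d_i\coloneqq\sum_{l\ne i}w_{il}.
\]

\begin{assumption}[Voltage constraint]\label{ass:band}
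The constraint set is $\mbb V=\{v\in\mbb C^n: a\le|v_i|\le b,\ i\in\mc M\}$, where $0<a<b\le\sqrt3\,a$.
\end{assumption}

With rated voltage $v^o=(a+b)/2$, this allows deviations of up to $(2-\sqrt3)v^o\approx0.268\,v^o$. It quantifies the small-deviation assumption of \cite{source}, with the band taken to be the same at all buses.

\begin{assumption}[Load demand]\label{ass:load}
Each $s_i(\cdot)$ is measurable and takes values in a nonempty compact set $\mbb W_i\subset\mbb C$.
\end{assumption}

Such loads are called admissible. No sign or rate restriction is imposed, so constant power generation is included. Both assumptions are in force throughout the paper.

\section{Problem Formulation}\label{sec:problem}

\subsection{Steady-state current requirement}

Inverter $i$ has a current rating $I_i>0$. As in \cite{source}, the references have zero q-component. The worst-case current needed to hold the network at $z\in[a,b]^n$ is
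\begin{equation}\label{eq:J}
J_i(z)\coloneqq\max_{s\in\mbb W_i}|(\mc Lz)_i+g_i(z_i,s)|.
\end{equation}
At a \emph{flat profile} $z=c\mathbf 1$ the lines carry no current. Since $g_i(\ee^{\jj\theta}x,s)=\ee^{\jj\theta}g_i(x,s)$,
\begin{equation}\label{eq:J0}
J_i^0\coloneqq\max_{c\in[a,b]}J_i(c\mathbf 1)=\max_{a\le|x|\le b,\ s\in\mbb W_i}|g_i(x,s)|.
\end{equation}
Thus $J_i^0$ is the current that inverter $i$ needs to feed its own capacitor and load throughout the band. For a margin $\delta\in(0,1)$ we will use the conditions
\begin{align}
J_i^0&\le(1-\delta)I_i,\qquad i\in\mc M,\label{eq:local}\\
J_i(z)&\le(1-\delta)I_i,\qquad i\in\mc M.\label{eq:feasible}
\end{align}
The first lemma bounds the slope of $g_i$ in terms of the rating alone. This is why the design will need no load or capacitor data.

\begin{lemma}\label{lem:lip}
Let $\Lambda\coloneqq\frac{a+b}{a(b-a)}$. If $J_i^0\le I_i$, then $|g_i(x,s)-g_i(y,s)|\le\Lambda I_i|x-y|$ for all $s\in\mbb W_i$ and $|x|,|y|\ge a$.
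\end{lemma}
\begin{proof}
For real $R>0$ we have $Rg_i(R,s)=\jj\omega C_iR^2+s$. Subtracting the cases $R=a$ and $R=b$ gives $\omega C_i(b^2-a^2)\le(a+b)I_i$, so $\omega C_i\le I_i/(b-a)$. The case $R=a$ then gives $|s|\le aI_i+\omega C_ia^2\le abI_i/(b-a)$. Since $|1/\overline x-1/\overline y|\le|x-y|/a^2$, the Lipschitz constant is at most $\omega C_i+|s|/a^2\le\Lambda I_i$.
\end{proof}

The next lemma shows that a straight path from a flat profile to the reference never needs more current than its endpoints.

\begin{lemma}\label{lem:convex}
For $z\in[a,b]^n$, $c\in[a,b]$, $s\in\mbb W_i$ and $\lambda\in[0,1]$,
\begin{equation}\label{eq:convex}
\big|\lambda(\mc Lz)_i+g_i\big(\lambda z_i+(1-\lambda)c,s\big)\big|\le\max\{J_i^0,J_i(z)\}.
\end{equation}
\end{lemma}
\begin{proof}
Write $s=p-\jj q$, $Y=(\mc Lz)_i\in\mbb R$, $\Delta=z_i-c$ and $R=c+\lambda\Delta\in[a,b]$. The square of the left-hand side is
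\[
F(\lambda)=\lambda^2Y^2+2Yp\frac{\lambda}{R}+\frac{|s|^2}{R^2}+\omega^2C_i^2R^2-2\omega C_iq.
\]
Using $(\lambda/R)''=-2c\Delta/R^3$ and $(R^{-2})''=6\Delta^2/R^4$, and completing the square,
\[
F''(\lambda)=2\Big(Y-\frac{pc\Delta}{R^3}\Big)^2+\frac{2\Delta^2}{R^6}\big(3|s|^2R^2-p^2c^2\big)+2\omega^2C_i^2\Delta^2.
\]
Assumption~\ref{ass:band} gives $c^2\le3a^2\le3R^2$, so $F''\ge0$. Hence $F(\lambda)\le\max\{F(0),F(1)\}$, which implies \eqref{eq:convex}.
\end{proof}

\subsection{Control Objectives}

Given a reference $z$, an accuracy $\varepsilon>0$ and a set of initial voltages, we require for every admissible load that:
\begin{enumerate}
\item $|u_i(t)|\le I_i$ for all $t\ge0$ and $i\in\mc M$;
\item $v(t)\in\mbb V$ for all $t\ge0$;
\item $|v_i(t)-z_i|\le\varepsilon$ for all $i\in\mc M$ and all sufficiently large $t$;
\item $v(t)\to z$ whenever the demand $s(t)$ converges.
\end{enumerate}
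Objectives 2 and 3 correspond to those of \cite{source}, where the tube radius is $\varepsilon=\sqrt{\bar e}$. Our main set of initial voltages is $\mbb D^n\subset\inter\mbb V$, where
\begin{equation}
\mbb D\coloneqq\{x\in\mbb C:\re x>a,\ |x|<b\}.
\end{equation}

\section{Boundedness of the voltage using nested barrier functions}\label{sec:barrier}

Fix $\delta\in(0,1)$ and $0<\varepsilon\le(b-a)/2$, and set
\begin{equation}\label{eq:constants}
\gamma=\frac{b-a}{2}-\varepsilon,\qquad\mc Z=[v^o-\gamma,v^o+\gamma],\qquad\rho=\min\Big\{\frac\varepsilon4,\frac{\delta}{12\Lambda}\Big\},\qquad r=\frac\rho2.
\end{equation}
The reference is any $z\in\mc Z^n$. We will fill $\mbb D$ with nested convex sets. As they shrink, these sets first flatten onto the d-axis, which aligns the phases. They then contract along the axis towards $z_i$, where Lemma~\ref{lem:convex} applies.

\subsection{Construction of the barrier functions}

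Let $E$ be the ellipse with support function $v^o\cos\theta+\sqrt{\gamma^2\cos^2\theta+\rho^2}$. Comparing support functions gives $\mc Z\subset\inter E$ and $E\subseteq\mc Z\oplus\rho\mbb B$. Define
\[
B_{i,0}=\{z_i\},\qquad B_{i,1}=z_i+\rho\mbb B,\qquad B_2=E\oplus\rho\mbb B,\qquad B_3=E\oplus2\rho\mbb B.
\]
Since $3\rho<\varepsilon$, we have $B_3\subseteq\mc Z\oplus3\rho\mbb B\subset\mbb D$. For $k\ge4$ choose ovals $B_k$, the same for all nodes, with
\begin{equation}\label{eq:ovals}
B_{k-1}\subset\inter B_k,\qquad B_k\subset\mbb D\subset B_k\oplus2^{-k}b\,\mbb B.
\end{equation}
To see that they exist, let $A$ be the convex hull of $B_{k-1}$ and a finite $2^{-k}b$-net in $\mbb D$. Take $\eta>0$ with $A\oplus3\eta\mbb B\subset\mbb D$. Any oval whose support function is within $\eta$ of $h_A+2\eta$ satisfies \eqref{eq:ovals}.

Put $B_{i,k}=B_k$ for $k\ge2$, and let $h_{i,k}$ be the support function of $B_{i,k}$. Then $0<h_{i,k+1}-h_{i,k}\le\ell_k$, where
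\[
\ell_0=\ell_2=\rho,\qquad\ell_1=2\gamma+\rho,\qquad\ell_3=b,\qquad\ell_k=2^{-k}b\quad(k\ge4).
\]
For $k=3$ this follows from $v^o\in B_3$ and the bound $|x-v^o|^2\le b^2-v^o(2a-v^o)\le b^2$ on $\mbb D$. Consequently
\begin{equation}\label{eq:length}
\sum_{k\ge0}\ell_k\le(b-a)+b+b/8\le2b.
\end{equation}

We now interpolate this chain smoothly. Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[2,\infty)$, $\chi'>0$ on $(0,2)$ and $\chi(1)=1/2$. For $\mu\ge0$, set
\begin{equation}\label{eq:h}
h_i(\mu,\theta)=h_{i,0}(\theta)+\sum_{k\ge0}\chi(\mu-k)\big(h_{i,k+1}(\theta)-h_{i,k}(\theta)\big)=\sum_{k\ge0}\alpha_k(\mu)h_{i,k}(\theta).
\end{equation}
The sums are locally finite. The weights are $\alpha_0=1-\chi(\mu)$ and $\alpha_k=\chi(\mu-k+1)-\chi(\mu-k)$ for $k\ge1$. They are nonnegative and sum to one. Thus $h_i(\mu,\cdot)$ is the support function of
\[
\mc S_i(\mu)\coloneqq\bigoplus_{k\ge0}\alpha_k(\mu)B_{i,k}\subset\mbb D.
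\]
Only $B_{i,0}$ and $B_{i,1}$ depend on the node. Hence
\begin{equation}\label{eq:translate}
\mc S_i(\mu)=\lambda(\mu)z_i+\mc K(\mu),\qquad\lambda(\mu)\coloneqq\alpha_0(\mu)+\alpha_1(\mu)=1-\chi(\mu-1),
\end{equation}
where the convex set $\mc K(\mu)$ is the same for all nodes. For $\mu\le1$, the set $\mc S_i(\mu)$ is the disc $z_i+\rho\chi(\mu)\mbb B$. In particular, $\mc S_i(1)=z_i+r\mbb B$.

\begin{lemma}\label{lem:level}
Each $x\in\mbb D\setminus\{z_i\}$ lies on $\partial\mc S_i(\mu)$ for exactly one $\mu=\mu_i(x)>0$. Let $\nu_i(x)$ be the outward unit normal there, and set $\mu_i(z_i)=0$. Then $\mc S_i(m)=\{x\in\mbb D:\mu_i(x)\le m\}$. The maps $\mu_i$ and $\nu_i$ are smooth on $\mbb D\setminus\{z_i\}$, and
\begin{equation}\label{eq:grad}
\nabla\mu_i=|\nabla\mu_i|\,\nu_i,\qquad|\nabla\mu_i|\ge\frac1{H(\mu_i)},\qquad H(\mu)\coloneqq\sum_{k\ge0}\chi'(\mu-k)\ell_k.
\end{equation}
\end{lemma}
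\begin{proof}
Write $h=h_i$, and denote its partial derivatives by subscripts. For $\mu>0$, \eqref{eq:h} gives $0<h_\mu\le H(\mu)$. It also gives $h+h_{\theta\theta}>0$, since $\alpha_0<1$ and $B_{i,k}$ is an oval for $k\ge1$. So the sets $\mc S_i(\mu)$, $\mu>0$, are strictly nested ovals. Their interiors exhaust $\mbb D$, by \eqref{eq:ovals} and $\mc S_i(k+1)\supseteq B_{i,k}$.

For $x\in\mbb D\setminus\{z_i\}$, the function
\begin{equation}\label{eq:root}
\mu\mapsto\max_\theta\big\{\ip{\ee^{\jj\theta}}{x}-h(\mu,\theta)\big\}
\end{equation}
is therefore continuous, strictly decreasing, positive at zero and eventually negative. Its unique root is $\mu_i(x)$. This proves the claim on sublevel sets, and shows that $X(\mu,\theta)=(h+\jj h_\theta)\ee^{\jj\theta}$ is a smooth bijection from $(0,\infty)\times\mbb R/2\pi\mbb Z$ onto $\mbb D\setminus\{z_i\}$. Its derivatives are
\[
X_\mu=(h_\mu+\jj h_{\mu\theta})\ee^{\jj\theta},\qquad X_\theta=\jj(h+h_{\theta\theta})\ee^{\jj\theta}.
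\]
The Jacobian determinant is $h_\mu(h+h_{\theta\theta})>0$, so $X$ is a diffeomorphism. Finally, $\nu_i=\ee^{\jj\theta}$ and $\ip{\ee^{\jj\theta}}{dX}=h_\mu\,d\mu$. Hence $\nabla\mu_i=\nu_i/h_\mu$, which gives \eqref{eq:grad}.
\end{proof}

The functions $m-\mu_i$ will serve as barrier functions. The next result bounds the current that must be overcome on each level set.

\begin{lemma}\label{lem:drift}
Let \eqref{eq:local} hold, and suppose that either $\mu\ge3$ or \eqref{eq:feasible} holds. Then, for all $x\in\mc S_i(\mu)$ and $s\in\mbb W_i$,
\begin{equation}\label{eq:drift}
|\lambda(\mu)(\mc Lz)_i+g_i(x,s)|\le(1-3\delta/4)I_i.
\end{equation}
\end{lemma}
\begin{proof}
If $\mu\ge3$, then $\lambda(\mu)=0$ and the claim follows from \eqref{eq:J0} and \eqref{eq:local}. If $\mu<3$, then $\alpha_k(\mu)=0$ for $k\ge4$. Points of $B_{i,0}$ and $B_{i,1}$ are within $\rho$ of $z_i$, and points of $B_2$ and $B_3$ are within $3\rho$ of $\mc Z$. So $x$ is within $3\rho$ of $\lambda(\mu)z_i+(1-\lambda(\mu))c$ for some $c\in\mc Z$. By Lemmas~\ref{lem:lip} and \ref{lem:convex}, the left-hand side of \eqref{eq:drift} is at most $(1-\delta)I_i+3\rho\Lambda I_i$. By \eqref{eq:constants}, $3\rho\Lambda\le\delta/4$.
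\end{proof}

\subsection{Control law and invariance}

Fix a smooth nondecreasing function $\varphi:[0,\infty)\to[0,1]$ that is linear near zero, with $\varphi(0)=0$ and $\varphi(x)\ge\min\{x,1\}$. Rounding the corner of $\min\{2x,1\}$ gives an example. With $e_i=v_i-z_i$ and $\kappa=\delta/2$, define
\[
\varphi_i=\varphi(|e_i|/r),\qquad\psi_i=1-\sqrt{\kappa^2+(1-\kappa^2)\varphi_i^2},\qquad\zeta(x)=\chi\big(2-2(1-x)/\kappa\big).
\]
The controller has an integrator state $\sigma_i\in\mbb C$ and an arbitrary gain $k_I>0$:
\begin{subequations}\label{eq:control}
\begin{align}
u_i&=I_i\big(\psi_i\sigma_i-\varphi_i\nu_i(v_i)\big),\\
\dot\sigma_i&=-k_I\big(\psi_ie_i/r+\zeta(|\sigma_i|)\sigma_i\big).
\end{align}
\end{subequations}
For $0<|e_i|\le r$ we have $\nu_i=e_i/|e_i|$. Hence $\varphi_i\nu_i$ is linear in $e_i$ near zero, and we extend it by zero at $e_i=0$. Likewise $\psi_i$ is smooth in $e_i$. The function $\zeta$ vanishes on $[0,1-\kappa]$ and equals one on $[1,\infty)$. It follows that \eqref{eq:control} is smooth on $\mbb D\times\mbb C$.

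The square root in $\psi_i$ is a convex function of $\varphi_i$ with endpoint values $\kappa$ and $1$, and it is at least $\max\{\kappa,\varphi_i\}$. Therefore
\begin{equation}\label{eq:psi}
(1-\kappa)(1-\varphi_i)\le\psi_i\le\min\{1-\kappa,\,1-\varphi_i\}.
\end{equation}
Choose $x_*\in(0,1)$ with $\varphi(x_*)=1-\delta/8$, and $\mu_*\in(0,1)$ with $\chi(\mu_*)=x_*/2$. Then $\mc S_i(\mu_*)=z_i+x_*r\mbb B$. Finally, set
\begin{equation}\label{eq:T}
\tau\coloneqq\max_{i\in\mc M}\frac{C_i}{I_i},\qquad T\coloneqq\frac{4b\tau}{\delta}.
\end{equation}

\begin{proposition}[Boundedness of Network Voltages]\label{prop:inv}
Let \eqref{eq:local} hold and $(v(0),\sigma(0))\in\mbb D^n\times\mbb B^n$. Then \eqref{eq:model}, \eqref{eq:control} has a unique solution on $[0,\infty)$. It remains in $\mbb D^n\times\mbb B^n$ and satisfies $|u_i|\le I_i$. If \eqref{eq:feasible} also holds, then $\max\{\mu_*,\mu_1(v_1(t)),\dots,\mu_n(v_n(t))\}$ is nonincreasing, and it equals $\mu_*$ for $t\ge T$.
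\end{proposition}
\begin{proof}
The vector field is smooth in the state and affine in the bounded measurable load. So there is a unique maximal solution in $\mbb D^n\times\mbb C^n$.

Since $\psi_i=0$ for $|e_i|\ge r$, we have $\psi_i|e_i|/r\le1$. For $|\sigma_i|\ge1$ this gives $\ip{\sigma_i}{\dot\sigma_i}\le k_I(|\sigma_i|-|\sigma_i|^2)\le0$. Thus $|\sigma_i|\le1$ along the solution, and \eqref{eq:psi} yields $|u_i|\le I_i(\psi_i+\varphi_i)\le I_i$.

Let $m_*=\mu_*$ if \eqref{eq:feasible} holds, and $m_*=3$ otherwise. Define
\[
m(t)=\max\{m_*,\mu_1(v_1(t)),\dots,\mu_n(v_n(t))\}.
\]
Each function $\max\{m_*,\mu_i\}$ is constant near $z_i$, and so is locally Lipschitz on $\mbb D$. Hence $m$ is locally absolutely continuous, and $\dot m=0$ almost everywhere on $\{m=m_*\}$.

Consider a time at which $m>m_*$, both $m$ and $v$ are differentiable, and \eqref{eq:model} holds. Choose $i$ with $\mu_i(v_i)=m$, and write $\nu=\nu_i(v_i)$ and $\lambda=\lambda(m)$. Every $v_l$ lies in $\mc S_l(m)$. By \eqref{eq:translate}, all the points $y_l=v_l-\lambda z_l$ lie in the convex set $\mc K(m)$, and $y_i$ is a boundary point with outward normal $\nu$. Therefore
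\begin{equation}\label{eq:lines}
\ip{\nu}{(\mc Ly)_i}=\sum_{l\ne i}w_{il}\ip{\nu}{y_i-y_l}\ge0.
\end{equation}
Moreover $|e_i|\ge x_*r$, so $\varphi_i\ge1-\delta/8$. By \eqref{eq:psi},
\[
\ip{\nu}{u_i}\le I_i(\psi_i-\varphi_i)\le I_i(1-2\varphi_i)\le-(1-\delta/4)I_i.
\]
Substituting $\mc Lv=\mc Ly+\lambda\mc Lz$ in \eqref{eq:model}, and using \eqref{eq:lines} and Lemma~\ref{lem:drift}, we obtain
\[
C_i\ip{\nu}{\dot v_i}\le-(1-\delta/4)I_i+(1-3\delta/4)I_i=-\delta I_i/2.
\]
The function $m-\mu_i(v_i)$ has a minimum at the time considered, so its derivative vanishes. By \eqref{eq:grad},
\begin{equation}\label{eq:decay}
H(m)\,\dot m\le-\frac{\delta}{2\tau}\qquad\text{almost everywhere on }\{m>m_*\}.
\end{equation}
Thus $m$ is nonincreasing. The solution stays in the compact set $\prod_i\mc S_i(m(0))\times\mbb B^n$, so it exists for all time. By \eqref{eq:length}, $\int_0^\infty H=\sum_k\ell_k\le2b$. Integrating \eqref{eq:decay} shows that $m$ reaches $m_*$ by the time $4b\tau/\delta=T$.
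\end{proof}

\section{Stability of the Closed-Loop System}\label{sec:stability}

Under \eqref{eq:local} and \eqref{eq:feasible}, Proposition~\ref{prop:inv} brings the state into the positively invariant set
\begin{equation}
\Omega\coloneqq\{(v,\sigma):|v_i-z_i|\le x_*r,\ |\sigma_i|\le1,\ i\in\mc M\}.
\end{equation}
We next show that, inside $\Omega$, the integrators remove the effect of any constant demand. For $\hat s\in\prod_i\mbb W_i$, put
\[
\hat u_i=(\mc Lz)_i+g_i(z_i,\hat s_i),\qquad\hat\sigma_i=\frac{\hat u_i}{(1-\kappa)I_i},\qquad\tilde\sigma=\sigma-\hat\sigma.
\]

\begin{proposition}[Exact Regulation]\label{prop:iss}
Let \eqref{eq:local} and \eqref{eq:feasible} hold, and let $\hat s\in\prod_i\mbb W_i$. There are $M,c_0>0$ such that every solution that is in $\Omega$ at time $t_0$ satisfies, for $t\ge t_0$,
\begin{equation}\label{eq:iss}
\|(e,\tilde\sigma)(t)\|\le M\ee^{-c_0(t-t_0)}\|(e,\tilde\sigma)(t_0)\|+M\operatorname*{ess\,sup}_{[t_0,t]}\|s-\hat s\|.
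\end{equation}
\end{proposition}
\begin{proof}
Below, $c_1,\dots,c_4$ are positive constants that do not depend on the solution or on $s(\cdot)$. The error dynamics are
\[
C_i\dot e_i=I_i\psi_i\tilde\sigma_i-N_i-(\mc Le)_i-\xi_i,
\]
where $\xi_i=(s_i-\hat s_i)/\overline{v_i}$ and
\[
N_i=I_i\varphi_i\nu_i+\Big(1-\frac{\psi_i}{1-\kappa}\Big)\hat u_i+g_i(v_i,\hat s_i)-g_i(z_i,\hat s_i).
\]
By \eqref{eq:psi}, the coefficient of $\hat u_i$ lies in $[0,\varphi_i]$. In $\Omega$ we have $\nu_i=e_i/|e_i|$ for $e_i\ne0$, and $\varphi_i\ge|e_i|/r$. Lemma~\ref{lem:lip} and the bounds $|\hat u_i|\le(1-\delta)I_i$ and $\Lambda r\le\delta/2$ then give
\begin{equation}\label{eq:N}
\ip{e_i}{N_i}\ge\delta I_i\varphi_i|e_i|-\Lambda I_i|e_i|^2\ge\frac{\delta I_i}{2r}|e_i|^2.
\end{equation}
Also $|N_i|\le2I_i\varphi_i+\Lambda I_i|e_i|$, which is at most a constant multiple of $|e_i|$.

Next, $|\hat\sigma_i|\le(1-\delta)/(1-\kappa)\le1-\kappa$. Hence $\zeta(|\sigma_i|)>0$ implies $|\sigma_i|>|\hat\sigma_i|$, and so $\zeta(|\sigma_i|)\ip{\tilde\sigma_i}{\sigma_i}\ge0$. Since $\zeta$ is Lipschitz and $\zeta(|\hat\sigma_i|)=0$, the value $\zeta(|\sigma_i|)$ is at most a constant multiple of $|\tilde\sigma_i|$.

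Consider the functions
\[
W_1=\sum_i\Big(\frac{C_i}2|e_i|^2+\frac{I_ir}{2k_I}|\tilde\sigma_i|^2\Big),\qquad W_2=-\sum_iC_i\ip{e_i}{\tilde\sigma_i}.
\]
In $\dot W_1$ the terms $I_i\psi_i\ip{e_i}{\tilde\sigma_i}$ cancel, and the Laplacian and leakage terms are nonpositive. By \eqref{eq:N},
\[
\dot W_1\le-c_1\|e\|^2+\|e\|\|\xi\|.
\]
In $\Omega$ we have $\varphi_i\le1-\delta/8$, so $\psi_i\ge\delta/16$ by \eqref{eq:psi}. Therefore
\begin{align*}
\dot W_2&=\sum_i\Big(-I_i\psi_i|\tilde\sigma_i|^2+\ip{N_i+(\mc Le)_i+\xi_i}{\tilde\sigma_i}+k_IC_i\ip{e_i}{\psi_ie_i/r+\zeta(|\sigma_i|)\sigma_i}\Big)\\
&\le-c_2\|\tilde\sigma\|^2+c_3\big(\|e\|\|\tilde\sigma\|+\|e\|^2\big)+\|\tilde\sigma\|\|\xi\|.
\end{align*}
For small $\eta>0$, both $W=W_1+\eta W_2$ and the form
\[
(c_1-\eta c_3)\|e\|^2-\eta c_3\|e\|\|\tilde\sigma\|+\eta c_2\|\tilde\sigma\|^2
\]
are positive definite. Young's inequality then gives $\dot W\le-2c_0W+c_4\|\xi\|^2$ for some $c_0>0$. Integrating and using $\|\xi\|\le\|s-\hat s\|/a$ proves \eqref{eq:iss}.
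\end{proof}

We can now state the main result.

\begin{theorem}[Current-Limited Stability of Network Dynamics]\label{thm:main}
Let Assumptions~\ref{ass:band} and \ref{ass:load} hold. Let $\delta\in(0,1)$, $0<\varepsilon\le(b-a)/2$ and $z\in[a+\varepsilon,b-\varepsilon]^n$, and suppose that $J_i^0\le(1-\delta)I_i$ for all $i$. Consider \eqref{eq:model}, \eqref{eq:control} with any Laplacian, any admissible load and any initial state in $\mbb D^n\times\mbb B^n$.
\begin{enumerate}
\item[(i)] The solution exists for all $t\ge0$, with $|u_i(t)|\le I_i$ and $v(t)\in\mbb D^n\subset\inter\mbb V$.
\end{enumerate}
If in addition $J_i(z)\le(1-\delta)I_i$ for all $i$, then the following hold.
\begin{enumerate}
\item[(ii)] The set $\Omega$ is asymptotically stable relative to $\mbb D^n\times\mbb B^n$ and is reached in finite time. In particular,
\[
|v_i(t)-z_i|\le r\le\frac\varepsilon8\qquad\text{for all }i\in\mc M\text{ and }t\ge T=\frac{4b}{\delta}\max_{l\in\mc M}\frac{C_l}{I_l}.
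\]
\item[(iii)] Estimate \eqref{eq:iss} holds for $t\ge t_0\ge T$. If $s(t)$ converges, then $v(t)\to z$. If $s(t)$ is eventually constant, the convergence is exponential, at a rate that may depend on the network.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) and the reaching time are given by Proposition~\ref{prop:inv}. By the same result, the sets $\prod_i\mc S_i(\mu)\times\mbb B^n$ with $\mu_*<\mu\le1$ are positively invariant. They form a neighbourhood basis of $\Omega$ in $\mbb D^n\times\mbb B^n$, which proves stability. For (iii), apply Proposition~\ref{prop:iss} with $\hat s=\lim s(t)$, and let first $t$ and then $t_0$ tend to infinity. If $s=\hat s$ after some $t_0\ge T$, the last term of \eqref{eq:iss} vanishes.
\end{proof}

The margin $\delta$ can be arbitrarily small. As a result, the steady-state current is the exact rating threshold.

\begin{corollary}[Exact Current Rating]\label{cor:rating}
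Fix the network. Let $\mc R\subseteq(a,b)^n$ be a set of references that contains $c\mathbf 1$ for all $c\in(a,b)$, and put $J_i^{\mc R}=\sup_{z\in\mc R}J_i(z)$.
\begin{enumerate}
\item[(i)] Suppose that $I_i>J_i^{\mc R}$ for all $i$. Then for every $z\in\mc R$ and every accuracy, a controller of the form \eqref{eq:control} achieves Objectives 1--4 from every $v(0)\in\mbb D^n$.
\item[(ii)] Suppose that $I_i<J_i^{\mc R}$ for some $i$. Then there are $z\in\mc R$, $\varepsilon>0$ and a constant admissible load for which no measurable input achieves Objectives 1--3, from any initial state.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) By continuity, $J_i^0\le J_i^{\mc R}$. Choose $\delta$ with $J_i^{\mc R}\le(1-\delta)I_i$ for all $i$. Reduce $\varepsilon$, if necessary, so that $z\in[a+\varepsilon,b-\varepsilon]^n$, and apply Theorem~\ref{thm:main}.

(ii) Choose $z\in\mc R$ and a constant load $\hat s$ with $|\hat u_i|=J_i(z)>I_i$, and let $\nu=\hat u_i/|\hat u_i|$. If Objectives 1--3 hold, then for almost all large $t$,
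\[
C_i\frac{d}{dt}\ip{\nu}{v_i}\le I_i-J_i(z)+\big(2d_i+\omega C_i+|\hat s_i|/a^2\big)\varepsilon.
\]
For small $\varepsilon$ the right-hand side is a negative constant. This contradicts the boundedness of $v_i$.
\end{proof}

Part (ii) covers centralized controllers that know the network and the future demand. The corollary concerns sets of references. For one fixed reference, we do not claim that the condition on $J_i^0$ is necessary.

\begin{remark}
The set $\mbb D^n\times\mbb B^n$ is invariant and does not depend on $z$ or $\mc L$. Theorem~\ref{thm:main} can therefore be applied afresh after every reference step or line switching. By part (i), an infeasible reference in $\mc Z^n$ causes neither overcurrent nor a voltage violation.
\end{remark}

\begin{remark}
Apart from common design constants, node $i$ uses only $v_i$, $z_i$ and $I_i$. The normal $\nu_i(v_i)$ is the maximizing direction $\ee^{\jj\theta}$ at the root of the monotone scalar function \eqref{eq:root}, and it can be computed offline. For initial voltages in a compact subset of $\mbb D^n$, only finitely many ovals are ever used.
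\end{remark}

\begin{algorithm}[H]
\caption{Design of the current-limited controller}
\begin{algorithmic}[1]
\STATE Select the accuracy $\varepsilon$ and a margin $\delta$ that satisfies \eqref{eq:local} and \eqref{eq:feasible}.
\STATE Compute $\rho$ and $r$ from \eqref{eq:constants}, and fix common ovals as in \eqref{eq:ovals}.
\STATE At each node, form $h_i$ from \eqref{eq:h} and obtain $\nu_i$ from \eqref{eq:root}.
\STATE Apply \eqref{eq:control} with any $k_I>0$ and $\sigma_i(0)=0$.
\end{algorithmic}
\end{algorithm}

\section{Limits of the Region of Attraction}\label{sec:roa}

Theorem~\ref{thm:main}(i) keeps $\mbb D^n$ safe on all networks with one set of ratings. The next result shows that larger fixed ratings cannot enlarge this product region, except possibly by boundary points.

\begin{proposition}[Maximality of the Cap]\label{prop:max}
Let $n\ge2$, and fix the capacitances, the load sets and arbitrary finite ratings. Let $\mc X=\prod_i\mc X_i\subseteq\mbb V$, where each $\mc X_i$ contains the real interval $(a,b)$. If $\mc X\not\subseteq(\cl\mbb D)^n$, then there are a connected network and $v(0)\in\mc X$ such that, for every admissible load, no measurable input achieves Objectives 1 and 2.
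\end{proposition}
\begin{proof}
After relabelling, some $x\in\mc X_1$ has $\re x<a$. Since
\[
|a+t(x-a)|^2=a^2+2ta(\re x-a)+O(t^2),
\]
the segment from $a$ to $x$ meets the open disc of radius $a$ centred at the origin. So does the segment from $c$ to $x$, for some $c\in(a,b)$ close to $a$. Let $v_1(0)=x$ and $v_l(0)=c$ for $l\ge2$. Take a fixed connected network and increase $w_{12}$ by $G>0$.

Compare $(v_1,v_2)$ with the solution of
\[
C_1\dot y_1=G(y_2-y_1),\qquad C_2\dot y_2=G(y_1-y_2),\qquad y(0)=(x,c).
\]
Both components move along the segment towards the weighted mean of its endpoints, and together they visit every other point of it. Hence there are $l\in\{1,2\}$ and $\eta,t_1>0$, independent of $G$, with $|y_l(t_1/G)|=a-\eta$.

Under Objectives 1 and 2, $(v_1,v_2)$ solves the same linear system with an added velocity whose components are bounded by a constant $F$ independent of $G$. The transition matrices of this system are row-stochastic, so $|v_l(t)-y_l(t)|\le Ft$. For $G>Ft_1/\eta$ we obtain $|v_l(t_1/G)|<a$, a contradiction.
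\end{proof}

Regulation from all of $\inter\mbb V$, the region proposed in \cite{source}, therefore requires ratings that depend on the lines. Define
\[
p_i=\max_{s\in\mbb W_i}\re s,\qquad\Gamma_i=\frac{p_i}{a}+(a+b)d_i.
\]

\begin{theorem}[Regulation from the Whole Constraint Set]\label{thm:whole}
Let Assumptions~\ref{ass:band} and \ref{ass:load} hold.
\begin{enumerate}
\item[(i)] If $I_i<\Gamma_i$ for some $i$, then there are $v(0)\in\inter\mbb V$ and a constant admissible load for which no measurable input achieves Objectives 1 and 2.
\item[(ii)] If $I_i>\max\{\Gamma_i,\,J_i^0+2ad_i\}$ for all $i$, then for every $z\in(a,b)^n$ and every accuracy, Objectives 1--4 can be achieved from every $v(0)\in\inter\mbb V$. The controller is decentralized. It consists of a start-up phase of fixed duration, timed by a common clock, followed by \eqref{eq:control}.
\end{enumerate}
In particular, if $(b-a)d_i\ge J_i^0-p_i/a$ for all $i$, then $\Gamma_i$ is the exact rating threshold.
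\end{theorem}
\begin{proof}
Write $v_i=R_i\varpi_i$ with $R_i=|v_i|$. Then \eqref{eq:model} gives
\begin{equation}\label{eq:radial}
C_i\dot R_i=\ip{\varpi_i}{u_i}-d_iR_i+\sum_{l\ne i}w_{il}\ip{\varpi_i}{v_l}-\frac{\re s_i}{R_i}.
\end{equation}

(i) Take a constant load with $\re s_i=p_i$. Consider the point with $v_i=a$ and $v_l=-b$ for $l\ne i$. There, the right-hand side of \eqref{eq:radial} is at most $I_i-\Gamma_i<0$ for every $|u_i|\le I_i$. It stays below a negative constant on a neighbourhood of this point. Velocities are bounded on $\mbb V$, so a solution that starts close enough and obeys Objectives 1 and 2 remains in the neighbourhood for a fixed time. During this time $R_i$ falls by at least a fixed positive amount. Choosing $v(0)\in\inter\mbb V$ with $R_i(0)-a$ below that amount gives a contradiction.

(ii) Choose $\eta,\beta>0$ such that $a+4\eta<b$ and, for all $i$ and all $R\in[a,a+\eta]$,
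\begin{equation}\label{eq:margins}
I_i-\beta\ge\frac{p_i}{R}+d_i(R+b),\qquad I_i-\beta\ge J_i^0+2d_i(a+4\eta).
\end{equation}
Put $c=a+2\eta$, $C=\max_iC_i$, $T_1=C(b-a)/\beta$ and $T_2=2\pi cC/\beta$. On $[0,T_1+T_2]$ apply
\[
u_i=-I_i\,\varphi\Big(\frac{|y_i|}{\eta}\Big)\frac{y_i}{|y_i|},\qquad y_i=v_i-\vartheta_i,
\]
with $u_i=0$ at $y_i=0$, where
\[
\vartheta_i(t)=\begin{cases}c\,\varpi_i(t),&0\le t\le T_1,\\[2pt] c\exp\!\big(\jj\big(1-\frac{t-T_1}{T_2}\big)\Arg v_i(T_1)\big),&T_1\le t\le T_1+T_2,\end{cases}
\]
and $\Arg$ takes values in $(-\pi,\pi]$. This input uses only local measurements and satisfies $|u_i|\le I_i$.

On $[0,T_1]$ the input is radial. Suppose that $v\in\inter\mbb V$. By \eqref{eq:radial} and \eqref{eq:margins}, a node with $R_i\le c-\eta$ has $C_i\dot R_i\ge\beta$. At a node of largest modulus, the line terms in \eqref{eq:radial} have a nonpositive sum. If such a node has $R_i\ge c+\eta$, then $C_i\dot R_i\le-I_i+J_i^0\le-\beta$. Hence $\min\{c-\eta,\min_iR_i\}$ is nondecreasing and $\max\{c+\eta,\max_iR_i\}$ is nonincreasing. They reach $c-\eta$ and $c+\eta$, respectively, by time $T_1$. Thus $v$ stays in $\inter\mbb V$, and $|y_i(T_1)|\le\eta$ for all $i$.

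On $[T_1,T_1+T_2]$ we have $C_i|\dot\vartheta_i|\le\beta/2$. As long as $|y_l|<2\eta$ for all $l$, all moduli lie in $(a,a+4\eta)$, and so $|(\mc Lv)_i|\le2d_i(a+4\eta)$. A node with $|y_i|\ge\eta$ then satisfies
\[
C_i\frac{d}{dt}|y_i|\le-I_i+J_i^0+2d_i(a+4\eta)+\frac\beta2\le-\frac\beta2.
\]
Therefore $|y_i|\le\eta$ throughout this interval. At its end, $v_i\in c+\eta\mbb B\subset\mbb D$.

Finally, $J_i(z)\le J_i^0+(b-a)d_i\le J_i^0+2ad_i<I_i$. Hence \eqref{eq:local} and \eqref{eq:feasible} hold for some $\delta\in(0,1)$. Switch to \eqref{eq:control} with $\sigma=0$ and a sufficiently small $\varepsilon$, and apply Theorem~\ref{thm:main}. The last claim of the theorem follows because its hypothesis is equivalent to $\Gamma_i\ge J_i^0+2ad_i$.
\end{proof}

\begin{remark}
The start-up phase depends discontinuously on the initial voltage, through $\Arg$. This reflects a familiar topological obstruction \cite{bhat}. Suppose that the solutions depended continuously on $(t,v(0))$, remained in $\mbb V$, and all lay in $\mbb D^n$ at a common time. Then the loop $v_1(0)=v^o\ee^{\jj\theta}$ would be contracted within the annulus $a\le|v_1|\le b$, which is impossible.
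\end{remark}

\section{Illustrative Example}\label{sec:example}

We evaluate the bounds for identical buses with nodal data taken from \cite{source}. The data are $C_i=200\,\mu$F, $\omega=100\pi$ rad/s, $P_i\in[100,1100]$ W, $Q_i\in[100,900]$ var, $\mc Z=[92,128]$ V and $\varepsilon=\sqrt2$ V. Then $a\approx90.59$ V and $b\approx129.41$ V, so Assumption~\ref{ass:band} holds. The figures below come from the formulas above and not from simulation.

The function $|g_i(R,s)|^2$ is convex in $R>0$ and in $s$ separately. Checking the endpoints of the band and the corners of the load set gives $J_i^0\approx9.49$ A. Take $I_i=12$ A and $\delta=0.1$. Then \eqref{eq:local} holds, and \eqref{eq:feasible} holds for every reference with $|(\mc Lz)_i|\le1.3$ A at all buses. For such references, on a network of any size, the voltages are within $r\approx0.067$ V of the reference after at most $87$ ms. The cap contains phase errors of up to $\arccos(a/b)\approx45.6^\circ$. The initial strip of \cite{source} contains phase errors of at most $\arcsin(\sqrt2/92)\approx0.9^\circ$.

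The small current margin is paid for by a steep feedback near the reference. Its slope is at least $I_i/r\approx180$ S, compared with the gain of $5.53$ S used in \cite{source}.

If $d_i=2$ S, the last condition of Theorem~\ref{thm:whole} holds and $\Gamma_i\approx448$ A. Safe operation from every point of $\inter\mbb V$ thus needs about $47$ times the current that suffices for safe operation from $\mbb D^n$.

\section{Conclusions}\label{sec:conclusions}

In the model of \cite{source}, with a common band $b\le\sqrt3\,a$, decentralized constrained regulation needs only an arbitrarily small reserve above the steady-state current of the reference and of the flat profiles. This holds under arbitrarily fast load variations and from the whole product of caps. Recovery from arbitrary phases is also possible, but it requires ratings that grow with the line conductances.

The analysis relies on ideal current sources at all buses and on a real Laplacian, which provides the sign in \eqref{eq:lines}. It does not cover inductive line dynamics, a finite current-loop bandwidth or buses without an inverter. Finding the exact ratings in those settings remains open.

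\end{document}
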